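# Separating Largest Distance Bisection from ω-Subdivision in Separable Concave Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare two subdivision rules for the rectangular branch and bound algorithm, with chord bounds, best bound selection and no range reduction. The problems are separable concave programs with Lipschitz terms, $n$ variables and a fixed number of linear equations. Largest distance bisection (**LDB**) reaches tolerance $\varepsilon$ with a number of subdivisions per vertex of the feasible polytope that is polynomial in $n$ and $\log(\Lambda/\varepsilon)$, where $\Lambda$ measures the scale of the objective. It is therefore polynomial on all such problems in standard form. In contrast, there are quadratic problems in standard form with two equations on which every rule that cuts at the relaxed solution, including ω-subdivision, needs $3^{n/6}$ subdivisions for $\varepsilon=2^{-n}$.

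The rules are also separated on random data. We add two equations, with columns uniform in a disc, to the test problems of Xue, Xu and Xu. For large $n$ and $\varepsilon\le n^{-1/3}$, ω-subdivision then needs $n^{\Omega(\log n)}$ subdivisions with probability at least $3/5$. The order of this exponent is sharp when $1/\varepsilon$ is polynomial in $n$.

*Mathematics subject classification:* 90C26, 90C57, 68Q25.

*Key words:* Branch and bound, Separable concave programming, Largest distance bisection, ω-subdivision, Average case complexity.

## 1. Introduction

Concave costs describe economies of scale in production, transportation and trading, and their minimization is a basic problem of global optimization. We study the separable concave program

$$f^*=\min\Big\{f(x)=\sum_{j=1}^n f_j(x_j)\ \Big|\ x\in P\Big\},\qquad P=\{x\in S_0\mid Ax=b\}\neq\emptyset. \tag{SCP}$$

Here $A$ has $m\ge1$ rows, $S_0=[l^0,u^0]$ is a rectangle, and each $f_j$ is concave and Lipschitz. Inequalities are handled by slack variables. The problem is in *standard form* if $l^0=0$ and the upper bounds are redundant, so that $P=\{x\ge0\mid Ax=b\}$.

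Falk and Soland (1969) [5] introduced the rectangular branch and bound algorithm. Its classical rule, ω-subdivision, cuts a rectangle at the solution of its linear relaxation. Horst and Tuy [6] give the convergence theory, and the experiments of Phong, An and Tao (1995) [8] favoured this rule over bisection. Shectman and Sahinidis (1998) [10] obtained finite variants of the algorithm, and Hübner, Gupte and Rebennack (2025) [7] treat piecewise linear terms.

Xue, Xu and Xu (2004) [12] proposed LDB, which ignores the relaxed solution and cuts where a term is farthest from its chord. They proved convergence and reported that LDB beats ω-subdivision on large random problems. Modern solvers also keep the cut away from the ends of the interval. Speakman and Lee [11] survey this practice and compare branching points by the volumes of the resulting relaxations. Convergence and volume comparisons, however, do not tell whether the choice of rule changes the order of growth of the tree with $n$.

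More is known for binary programs. Dey, Dubey and Molinaro [2] proved polynomial tree size for random problems with fixed $m$, and Borst, Dadush and Mikulincer [1] extended the class of distributions. Their count uses the fact that a variable is branched on at most once along a path, which fails for (SCP). Dey, Dubey, Molinaro and Shah [3] showed that branching only on fractional variables can cost an exponential factor, on problems with exponentially many constraints.

In this paper we show that the choice between LDB and ω-subdivision can decide whether the algorithm is polynomial, even with two or three constraints. Throughout, the algorithm uses no range reduction, and the upper bounds assume best bound selection.

* For fixed $m$, LDB makes polynomially many subdivisions per vertex of $P$ (Theorem 3.2). No smoothness, strict concavity or nondegeneracy is needed. Thus LDB is polynomial in standard form, and with probability close to one it is polynomial on random concave packing problems (Corollary 3.3).
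* On certain standard form problems with $m=2$ and $\varepsilon=2^{-n}$, cutting at the relaxed solution takes exponentially many subdivisions, however the variable is chosen (Theorem 3.5). These polytopes have at most $n^2$ vertices.
* On the test distribution of [12] with two random equations added, the median number of ω-subdivisions is $n^{\Theta(\log n)}$ when $\varepsilon\le n^{-1/3}$ and $1/\varepsilon$ is polynomial in $n$ (Theorem 4.4).

Section 2 states the algorithm and the two rules. Section 3 proves the upper bounds and the worst case separation. Section 4 treats the random test problems, and Section 5 concludes.

## 2. The Branch and Bound Algorithm

For a rectangle $S=[l,u]\subseteq S_0$, let $g_j^S$ be the chord of $f_j$ over $[l_j,u_j]$, and put $g^S(x)=\sum_j g_j^S(x_j)$. By concavity, $g^S\le g^{S'}\le f$ on every subrectangle $S'$ of $S$. The relaxation is

$$L(S)=\min\{g^S(x)\mid x\in P\cap S\},$$

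with $L(S)=+\infty$ if it is infeasible. Let $\bar x=\bar x(S)$ be an optimal vertex of $P\cap S$. The *error* and the *distance* of coordinate $j$ are

$$e_j=f_j(\bar x_j)-g_j^S(\bar x_j),\qquad d_j=\max_{l_j\le t\le u_j}\big(f_j(t)-g_j^S(t)\big).$$

At most $m$ coordinates of $\bar x$ lie strictly inside their intervals. Hence

$$f^*-L(S)\le f(\bar x)-L(S)=\sum_j e_j\le m\max_j e_j\le m\max_j d_j. \tag{2.1}$$

A *cut* of coordinate $j$ at $h\in(l_j,u_j)$ divides $S$ into a *lower child*, where $x_j\le h$, and an *upper child*, where $x_j\ge h$. A variable is *uncut* in $S$ if it still has its original interval. We consider two rules, with ties broken arbitrarily.

**ω-subdivision.** Choose $j$ with the largest $e_j$ and cut at $\bar x_j$.

**Largest distance bisection.** Choose $j$ with the largest $d_j$ and cut at a point where $d_j$ is attained. This is the variant called Meth2 in [12].

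**Algorithm 1.**

**Step 0.** *Solve the relaxation over $S_0$. Set $\tilde x=\bar x(S_0)$ and $\mathcal Q=\{S_0\}$.*

**Step 1.** *Delete from $\mathcal Q$ every $S$ with $L(S)\ge f(\tilde x)-\varepsilon$. If $\mathcal Q$ is empty, return $\tilde x$.*

**Step 2.** *Choose $S\in\mathcal Q$ with the least $L(S)$, and replace it by the two children given by the subdivision rule.*

**Step 3.** *Solve the relaxations of the children. Let $\tilde x$ be the best feasible point found so far, and go to Step 1.*

**Lemma 2.1.** *(a) A rectangle with $L(S)<f^*-\varepsilon$ is never deleted, whatever the selection order and the feasible point $\tilde x$.*

*(b) Every rectangle subdivided by Algorithm 1 satisfies $L(S)\le f^*$ and $f(\bar x(S))-L(S)>\varepsilon$.*

*Proof.* Part (a) follows from $f(\tilde x)\ge f^*$. The second inequality in (b) follows from $f(\tilde x)\le f(\bar x(S))$. If an optimal point lies in some $S'\in\mathcal Q$, then $L(S)\le L(S')\le f^*$. Otherwise it lies in a deleted rectangle $S'$, and $L(S)<f(\tilde x)-\varepsilon\le L(S')\le f^*$. ∎

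Our lower bounds use only (a). They therefore hold for every selection order, even if an optimal solution is supplied at the start. In proving them we may assume that the tree is finite, so that each generated rectangle with $L(S)<f^*-\varepsilon$ is subdivided.

## 3. Complexity of Rectangle Subdivisions

Put

$$\lambda_j=f_j'(l_j^0+)-f_j'(u_j^0-),\qquad \Lambda=\max_j\lambda_j(u_j^0-l_j^0),\qquad D=2n\log_2(m\Lambda/\varepsilon),$$

and assume $0<\varepsilon<\Lambda$. The function $f_j-g_j^S$ is concave and vanishes at $l_j$ and $u_j$, and its slopes differ by at most $\lambda_j$. Therefore

$$d_j\le\lambda_j(u_j-l_j)/4,\qquad e_j\le\lambda_j\min\{\bar x_j-l_j,\ u_j-\bar x_j\}. \tag{3.1}$$

### Largest distance bisection

In one variable, LDB is the chord rule of convex approximation (see Rote [9]). The next lemma uses the classical area argument for that rule.

**Lemma 3.1.** *With LDB, every path of the tree contains at most $D$ cuts.*

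*Proof.* Consider an interval of coordinate $j$ with length $w$ and distance $d$. The area $E$ between the graph and the chord satisfies $dw/2\le E\le dw$. The cut removes a triangle of area $dw/2$, so each child has area at most $E/2$. At the $k$th cut of coordinate $j$ along a path, (3.1) gives

$$2d^2/\lambda_j\le E\le 2^{1-k}\lambda_j(u_j^0-l_j^0)^2/4 .$$

By (2.1) and Lemma 2.1, $d>\varepsilon/m$. Hence $2^k\le(m\Lambda/\varepsilon)^2$. Summing over the coordinates proves the lemma. ∎

Let $V$ be the number of vertices of $P$, and let $\Delta=f^*-L(S_0)$ be the gap at the root. Let $V_\Delta$ be the number of vertices $v$ with $g^{S_0}(v)\le L(S_0)+2\Delta$.

**Theorem 3.2.** *Algorithm 1 with LDB makes at most*

$$\min\{V D^{2m+1},\ V_\Delta D^{3m+1}\}$$

*subdivisions. In standard form it makes at most $n^mD^{2m+1}$.*

*Proof.* We show that the path to any subdivided rectangle follows one vertex of $P$, except at $2m$ steps at most.

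Let $S=[l,u]$ be subdivided, and put $\delta=\max_jd_j>0$. Distances do not increase when intervals shrink, so every earlier cut on the path to $S$ had distance at least $\delta$.

Put $\pi_j=f_j'(\bar x_j+)$ if $\bar x_j<u_j$, and $\pi_j=f_j'(u_j-)$ otherwise. This is a supergradient of $f_j$ at $\bar x_j$, and $f_j'(u_j-)\le\pi_j\le f_j'(l_j+)$. Define

$$B_j(t)=f_j(\bar x_j)+\pi_j(t-\bar x_j)-f_j(t),\qquad B(v)=\sum_jB_j(v_j).$$

Thus $B_j(t)\ge0$ is the integral of $|f_j'-\pi_j|$ over the interval between $t$ and $\bar x_j$. Write $\bar x$ as the mean of a random vertex $v$ of $P$. By (2.1) and Lemma 2.1,

$$\mathbb E\,B(v)=f(\bar x)-\mathbb E f(v)\le f(\bar x)-f^*\le f(\bar x)-L(S)\le m\delta. \tag{3.2}$$

Fix a vertex $v$ with $B(v)\le m\delta$.

Suppose that a step of the path cuts the interval $[a,a']$ of coordinate $j$ at $h$. The *default* child is the lower one if $v_j\le h$, and the upper one otherwise. Call the step a *deviation* if the path takes the other child.

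A deviation with $v_j\in(a,a')$ occurs at most once for each $j$, because afterwards $v_j$ is not interior to the current interval. It also requires $l_j^0<v_j<u_j^0$. Since $v$ is a vertex, there are at most $m$ such deviations.

Now take a deviation with $v_j\notin(a,a')$. Suppose that it goes to the upper child, the other case being symmetric. Then $v_j\le a<h\le l_j\le\bar x_j$. Since $h$ is a point of largest distance, the slope $\gamma$ of the chord over $[a,a']$ is a supergradient at $h$. Hence $\pi_j\le f_j'(l_j+)\le\gamma$, and

$$\int_a^h|f_j'-\pi_j|\ \ge\ \int_a^h(f_j'-\gamma)=f_j(h)-f_j(a)-\gamma(h-a)\ \ge\ \delta .$$

The pieces discarded at different cuts of one coordinate have disjoint interiors. So there are at most $B(v)/\delta\le m$ deviations of this second kind.

Within the tree, $S$ is determined by $v$, its depth $t\le D-1$, and a set of at most $2m$ deviating steps. There are at most $(t+1)^{2m}$ such sets, which gives the bound $VD^{2m+1}$. In standard form, $V\le n^m$.

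For the other bound, note that $g^{S_0}(\bar x)\le L(S)\le f^*$. The nonnegative random variable $g^{S_0}(v)-L(S_0)$ therefore has mean at most $\Delta$, and it exceeds $2\Delta$ with probability less than $1/2$. By (3.2), $B(v)>2m\delta$ also has probability less than $1/2$. So some vertex counted by $V_\Delta$ has $B(v)\le2m\delta$. For this vertex there are at most $3m$ deviations. ∎

The second bound is a continuous counterpart of [2, Theorem 3]. It remains useful when $P$ has exponentially many vertices.

**Corollary 3.3.** *Fix $m$, $\theta\in(0,1/2)^m$ and $\eta>0$. Let the entries of $A$ and $c$ be independent and uniform on $[0,1]$. Minimize $\sum_jf_j(x_j)$ subject to $Ax\le n\theta$ and $x\in[0,1]^n$, where the $f_j$ are arbitrary concave Lipschitz functions with $f_j(0)=0$ and $f_j(1)=-c_j$. There is $C=C(m,\theta,\eta)$ such that, for large $n$, LDB makes at most $n^CD^{3m+1}$ subdivisions with probability at least $1-\eta$.*

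*Proof.* We use two known facts about the binary program $\max\{c^Tx\mid Ax\le n\theta,\ x\in\{0,1\}^n\}$.

1. With probability at least $1-\eta/2$, its integrality gap is $O(\log^2n/n)$ (Dyer and Frieze [4]; see [2, Theorem 2]).
2. With probability at least $1-1/n$, for every hyperplane through the origin and every $w\ge(\log n)/n$, at most $60(m+1)nw$ columns $(c_j,A_j)$ lie within distance $w$ of the hyperplane [2, Theorem 4].

Since $f(x)=-c^Tx$ at binary points and $g^{S_0}(x)=-c^Tx$, the first fact gives $\Delta=O(\log^2n/n)$.

Let $\bar c_j$ be the reduced costs for an optimal dual solution of the linear relaxation. Put $x_j^*=1$ if $\bar c_j>0$, and $x_j^*=0$ otherwise. By duality, every feasible $x$ satisfies

$$g^{S_0}(x)-L(S_0)\ge\sum_j|\bar c_j|\,|x_j-x_j^*|.$$

A vertex $v$ counted by $V_\Delta$ is thus determined by a basis and the set $T$ of nonbasic indices with $v_j\ne x_j^*$, and $\sum_{j\in T}|\bar c_j|\le2\Delta$.

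Put $t=n/\log n$. By the second fact, for each integer $k\ge1$, at most $60(m+1)k\log n$ indices have $t|\bar c_j|\le k$. Hence $\sum_je^{-t|\bar c_j|}=O(\log n)$. The number of sets $T$ is at most

$$e^{2t\Delta}\prod_j\big(1+e^{-t|\bar c_j|}\big)=n^{O(1)}.$$

There are at most $(n+m)^m$ bases, so $V_\Delta=n^{O(1)}$. ∎

### ω-subdivision

For ω-subdivision, the logarithm of the tolerance moves into the exponent.

**Theorem 3.4.** *Put $D'=nm\Lambda/\varepsilon$ and $K'=4m\ln(1+m\Lambda/\varepsilon)$. In standard form, Algorithm 1 with ω-subdivision makes at most $(n+1)^{2m}(2D'+1)^{K'+1}$ subdivisions.*

*Proof.* Every cut has error greater than $\varepsilon/m$. By (3.1), a cut of coordinate $j$ shortens its interval by more than $\varepsilon/(m\lambda_j)$. So a path has at most $D'$ cuts.

Let $S_0,\dots,S_t=S$ be the path to a subdivided rectangle. Put $x=\bar x(S)$ and $y_i=f^*-g^{S_i}(x)$. By (2.1), (3.1) and Lemma 2.1, we have $m\Lambda\ge y_0\ge\dots\ge y_t\ge0$, and the cut of $S_i$ has error at least

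$$\max\{y_i,\varepsilon\}/m\ge(y_i+\varepsilon)/(2m).$$

Call a step *near* if the cut coordinate of $x$ lies in the closed half of the new interval next to the cut. At such a step, the chord at $x$ rises by at least half the error. So $y_i+\varepsilon$ is multiplied by at most $1-1/(4m)$, and there are at most $K'$ near steps.

For each $j$, keep a pointer to a closed half of the current interval that contains $x_j$. A step in the direction opposite to the pointer is near. Hence a step that is not near follows the pointer, and the pointer remains valid after it. After a near step, set the pointer to the half next to the cut.

The path is therefore determined by its length, the initial pointers, and the times and directions of its near steps. Every vertex has at most $m$ nonzero coordinates, so $\sum_jx_j/u_j^0\le m$. Thus at most $2m$ initial pointers need to point upward. Counting these choices proves the bound. ∎

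The next theorem shows that no choice of branching variable makes the algorithm polynomial, as long as the cut is made at the relaxed solution.

**Theorem 3.5.** *Let $K,N\ge1$ be integers and $n=2KN$. Put $w_k=2^{k-2K-1}$ and $\beta=16^{-K}/3$. Let $y_1,\dots,y_n$ take each of the values $\pm w_1,\dots,\pm w_K$ exactly $N$ times. Consider*

$$\min\Big\{\sum_j\big[(1+y_j^2)x_j-x_j^2\big]\ \Big|\ \sum_jx_j=\beta,\ \ \sum_jy_jx_j=0,\ \ x\in[0,1]^n\Big\}.$$

*If $\varepsilon\le64^{-K}$, every rule that always cuts some coordinate $j$ at $\bar x_j$ makes at least $N^K$ subdivisions. LDB makes at most $n^2(2n\log_2(4/\varepsilon))^5$.*

*Proof.* The problem is in standard form with $m=\Lambda=2$, so Theorem 3.2 gives the bound for LDB.

For the lower bound, note that $f^*\ge\beta-\beta^2$. In a feasible rectangle, the chord of coordinate $j$ has slope $1+y_j^2-l_j-u_j\ge y_j^2-\beta$. For an uncut variable the slope is $y_j^2$.

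Put $\rho=\beta-\sum_jl_j$ and $t=-\sum_jy_jl_j/\rho$. For a feasible $x$ in the rectangle, $x-l$ distributes the mass $\rho$ over the points $y_j$ with mean $t$. Say that the rectangle has *level $k$* if

$$\rho\ge4^{1-k}\beta,\qquad |t|\le w_k/2,\qquad\text{and all variables with }|y_j|\ge w_k\text{ are uncut}.$$

The root has level 1.

Start at a rectangle of level $k\le K$. Follow lower children for as long as there are uncut variables $j_+$ and $j_-$ with $y_{j_\pm}=\pm w_k$. The values $l$, $\rho$ and $t$ stay fixed. Each rectangle on this path has the following three properties.

*It is subdivided.* Place the mass $\rho$ on $j_+$ and $j_-$ with mean $t$. This gives

$$L(S)\le(\beta-\rho)(1+w_K^2)+\rho w_K^2=\beta-\rho+\beta w_K^2 .$$

Hence $f^*-L(S)\ge\beta(4^{1-K}-4^{-K-1}-\beta)>64^{-K}$.

*No variable with $|y_i|>w_k$ is cut.* It suffices to show that $\bar x_i=l_i$. Suppose that $\bar x-l$ has mass at $y_i\ge2w_k$, the negative case being symmetric. It also has mass at some $y_{i'}\le t\le w_k/2$. Move a small mass with mean $w_k$ from $i$ and $i'$ to $j_+$. This preserves feasibility. Per unit moved, $g^S$ changes by at most

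$$\beta-(y_i-w_k)(w_k-y_{i'})\le w_1^2/3-w_k^2/2<0,$$

contrary to the optimality of $\bar x$.

*If an uncut variable $j$ with $|y_j|=w_k$ is cut, the upper child has level $k+1$.* The mass $\bar x-l$ lies in $[-w_k,w_k]$ and $|t|\le w_k/2$, so $\bar x_j\le3\rho/4$. In the upper child, the remaining mass is at least $\rho/4$. Its mean has absolute value at most $w_k=w_{k+1}/2$.

The path ends only after all $N$ variables with one of the values $\pm w_k$ have been cut. It therefore has at least $N$ upper children of level $k+1$, and their subtrees are disjoint. By induction, the tree has $N^K$ upper children of level $k+1$, each produced by a different subdivision. ∎

With $N=3$ and $\varepsilon=2^{-n}$, the two bounds are $3^{n/6}$ and $O(n^{12})$, and all data have $O(n)$ bits.

Two equations are necessary for ω-subdivision to behave in this way. A standard form polytope with one equation has its vertices on the coordinate axes. Each upper child then contains a single feasible point, at which the error is zero, and each variable is cut at most once.

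## 4. Random Test Problems

Up to an additive constant, the test problems of [12] maximize $\sum_j(\tfrac12a_jx_j^2+a_j'x_j)$ subject to $\sum_jx_j=1$ and $x\in[0,1]^n$. The coefficients $a_j$ and $a_j'$ are uniform on $[1,2]$ and $[-1,1]$. Every feasible vertex is a corner of the cube, so Algorithm 1 solves these problems at the root.

We add two random equations. With $q_j=a_j/2$ and $s_j=2-a_j'$, the problem becomes

$$\min\Big\{\sum_j(s_jx_j-q_jx_j^2)\ \Big|\ \sum_jx_j=1,\ \ \sum_jx_jr_j=0,\ \ x\in[0,1]^n\Big\}. \tag{RP}$$

The data are independent, with $s_j$ uniform on $[1,3]$, $q_j$ uniform on $[1/2,1]$, and $r_j$ uniform in the unit disc of $\mathbb R^2$.

For large $n$, the optimum puts almost all its mass on one variable $p$. We shall show that the small remaining mass behaves like the mass $\beta$ in Theorem 3.5.

Put $c_j=s_j-q_j=(s_j-1)+(1-q_j)\ge0$, so that $f_j(x)=c_jx+q_jx(1-x)$. The chord slopes and errors are

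$$\sigma_j=c_j+q_j(1-l_j-u_j),\qquad e_j=q_j(\bar x_j-l_j)(u_j-\bar x_j). \tag{4.1}$$

Every feasible $x$ satisfies

$$1-\max_kx_k\le\sum_jx_j(1-x_j)\le2f(x),\qquad x_k|r_k|\le1-x_k\ \text{ for all }k. \tag{4.2}$$

Let $p$ minimize $c_j+2|r_j|$, and put $\beta=|r_p|$ and $\beta_0=\beta/(1+\beta)$. Rotate the plane so that $r_p=(-\beta,0)$, and write

$$r_j=\big(1-(1+\beta)\alpha_j,\ z_j\big).$$

Then $\alpha_j\ge0$, and $z_j^2\le3\alpha_j$ if $\beta\le1/2$. Let $\sum'$ denote a sum over $j\ne p$, and put $X(x)=\sum'\alpha_jx_j$. The equations of (RP) are equivalent to

$$1-x_p={\sum}'x_j=\beta_0+X(x),\qquad {\sum}'z_jx_j=0. \tag{4.3}$$

The bounds $l_p\le x_p\le u_p$ become $X_-\le X(x)\le X_+$, where

$$X_-=1-u_p-\beta_0,\qquad X_+=1-l_p-\beta_0 .$$

Set

$$\tau=n^{-1/4},\qquad R=20000,\qquad K=\Big\lfloor\frac{\log n}{400\log R}\Big\rfloor,$$

so that $R^K\le\tau^{-1/100}$. We use two sequences $W_k=R^{k-1}W_1$, one with $W_1=\tau^{1/10}$ and one with $W_1=\tau^{1/40}$.

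A variable has *grade $H$* if $1-q_j\in[H,2H]$ and $s_j-1\in[0,H]$. For small $H$ this has probability $H^2$, and it implies $H\le c_j\le3H$. We need two kinds of variables.

* A *guard* has grade $\tau^{1/2}$, first coordinate of $r_j$ in $[1/128,1/64]$, and $|z_j|\in[1/2,3/4]$.
* The set $G^\pm(W)$ consists of the variables of grade $\tau^{1/3}$ with $\alpha_j\in[W^2,2W^2]$ and $\pm z_j\in[W/2,W]$. The members of the sets $G^\pm(W_k)$, for $k\le K$ and either sequence, are the *reserve* variables.

**Lemma 4.1.** *There are constants $\mu,C>0$ such that, for large $n$, the following hold together with probability at least $3/5$.*

*(i) $\tau/C\le\beta\le C\tau$ and $c_p\le C\tau$.*

*(ii) $c_j+|r_j|\ge c_p+(1+\mu)\beta$ for all $j\ne p$.*

*(iii) There are guards with both signs of $z_j$, and each set $G^\pm(W_k)$, $k\le K$, has at least $n^{3/4}$ members.*

*On this event, (RP) is feasible and*

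$$f^*\ge c_p+2\beta-O(\beta^2). \tag{4.4}$$

*Proof.* Near zero, $c_j$ has density $c$ and $|r_j|$ has density $2r$. Hence the points $(c_j,|r_j|)/\tau$ converge to a Poisson process on the positive quadrant with intensity $2cr\,dc\,dr$.

We estimate the probability that one point of this process minimizes both $c+r$ and $c+2r$. A point $t(1-v,v)$ does so exactly when the region

$$\{c+r<t\}\cup\{c+2r<t(1+v)\}$$

contains no point of the process. The first triangle has intensity measure $t^4/12$. The part of the second triangle outside the first has measure $t^4(4v^3-v^4)/12$. The required probability is therefore

$$\int_0^1\!\!\int_0^\infty2t^3v(1-v)\,e^{-t^4(1+4v^3-v^4)/12}\,dt\,dv=\int_0^1\frac{6v(1-v)}{1+4v^3-v^4}\,dv .$$

Under the density $6v(1-v)$, the means of $v^3$ and $v^4$ are $1/5$ and $1/7$. By Jensen's inequality, the integral is at least $35/58>3/5$. Both minimizers are almost surely unique and have positive coordinates. So, for small $\mu$ and large $C$, (i) and (ii) have limiting probability greater than $3/5$.

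For (iii), fix an index $i$, condition on $r_i$ with $|r_i|\le1/2$, and define the sets using $r_i$ in place of $r_p$. The regions prescribed for $r_j$ lie inside the disc. The number of guards of each sign is binomial with mean of order $n\tau$. Each $|G^\pm(W_k)|$ is binomial with mean at least

$$(n-1)\tau^{2/3}W_k^3/7=\Omega(n^{91/120}).$$

Chernoff's bound and a union bound over $i$ and the sets show that the probability that (i) holds and (iii) fails tends to zero.

The variable $p$ and two guards of opposite signs support a feasible point. To prove (4.4), let $x$ be optimal and assume $f(x)\le c_p+2\beta$. By (4.2), some coordinate is $x_k=1-t$ with $t=O(\beta)$. Then $1-q_k\le c_k=O(\beta)$. Using $f_j(x_j)\ge x_j-x_j^2$ and (4.2), we obtain

$$f(x)\ge(1-t)(c_k+q_kt)+t-t^2\ge c_k+2|r_k|-O(\beta^2).$$

The choice of $p$ now gives (4.4). ∎

From now on we assume the event of Lemma 4.1, take $n$ large and $\varepsilon\le n^{-1/3}$, and use ω-subdivision. All $O(\cdot)$ and $o(\cdot)$ terms are uniform on this event.

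For a rectangle $[l,u]$, put $\rho=\beta_0-\sum'l_j$. Given one of the two sequences, say that the rectangle has *level $k$* if the following conditions hold.

* **(L1)** $l_p\ge1/\log n$ and $X_+\ge5\beta W_K^2$.
* **(L2)** All variables in $G^\pm(W_i)$, $k\le i\le K$, are uncut. If $j\neq p$ and $l_j>0$, then $j$ is a reserve variable.
* **(L3)** $\rho\ge R^{1-k}\beta_0$, $\ X_-\le\rho W_k^2$, $\ \sum'\alpha_jl_j\le\rho W_k^2$, and $|\sum'z_jl_j|\le\rho W_k/8$.

The next lemma shows that the lower bound of $x_p$ is raised before any reserve variable is cut.

**Lemma 4.2.** *For one of the two sequences, the tree contains a rectangle of level 1.*

*Proof.* Follow a path from the root. Always take the lower child, with one exception: if $p$ is cut and $X(\bar x)\ge\beta\tau^{1/10}$, take the upper child and stop.

Before the stop, $l=0$, so $g^S(x)=\sum_j\sigma_jx_j$ with $\sigma_j\ge c_j\ge0$. Also, either $u_p=1$ or $0\le X_-<\beta\tau^{1/10}$. In both cases $1-u_p\le\beta+o(\beta)$.

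We prove by induction along the path that each rectangle before the stop is subdivided, that no guard or reserve variable is cut, and that $p$ is not cut below $1/\log n$.

Two uncut guards of opposite signs, together with $p$, support a feasible point with $60\beta\le1-x_p\le128\beta$. This point lies in the current rectangle $S$. Hence

$$L(S)\le\sigma_p+O(\beta\tau^{1/2})\le c_p+\beta+o(\beta). \tag{4.5}$$

By (4.4), $f^*-L(S)\ge3\beta/4>\varepsilon$. So some coordinate $j$ is cut, at the point $\xi=\bar x_j$. By (2.1) and (4.1),

$$\beta/4\le\max_ie_i=e_j\le\xi .$$

Suppose that the cut is of a forbidden kind. If $j$ is a guard or reserve variable, then $\xi\le L(S)/c_j=O(\tau^{1/2})$. If $j=p$, then $\xi<1/\log n$. In either case $\xi=o(1)$.

Since $f(\bar x)\le L(S)+3\xi=O(\xi)$, (4.2) gives an index $k\ne j$ with $\bar x_k=1-t$ and $\xi\le t=O(\xi)$. By (4.5),

$$\sigma_k\le c_p+\beta+o(\beta). \tag{4.6}$$

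In particular, $q_k\ge1-c_k=1-O(\beta)$. There are three cases.

*Case 1: $k$ is uncut.* The inequality $e_k\le e_j$ gives $q_kt(1-t)\le q_j\xi(1-\xi)$, and so $q_k\le q_j$. Guards and reserve variables have $q_j\le1-\tau^{1/2}$, so $j=p$. The same inequality gives

$$(t-\xi)(1-t-\xi)\le(1-q_k)t=o(\beta).$$

By feasibility, $(1-t)|r_k|\le\xi\beta+(t-\xi)=o(\beta)$. Since $\sigma_k=c_k$, (4.6) contradicts Lemma 4.1(ii).

*Case 2: $k\ne p$ has been cut.* Then $u_k$ is the $k$th coordinate of a feasible point, so $1-u_k\ge u_k|r_k|$. Also $u_k\ge1-t$. By (4.1), $\sigma_k\ge(1-o(1))(c_k+|r_k|)$. Again (4.6) contradicts Lemma 4.1(ii).

*Case 3: $k=p$ has been cut.* From $\sigma_p(1-t)+c_j\xi\le L(S)$ and (4.5), we get $c_j=O(\tau^{1/2})$. Thus $j$ is not a reserve variable, and must be a guard. Using $\beta\le4\xi$, we have

$$|r_p+\xi r_j|^2\ge\beta^2-\frac{\beta\xi}{32}+\frac{\xi^2}{4}\ge\beta^2+\frac{\xi^2}{8}\ge\Big(\beta+\frac{\xi}{72}\Big)^2 .$$

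The variables other than $p$ and $j$ have total mass $t-\xi$. Feasibility gives

$$t-\xi\ge|(1-t)r_p+\xi r_j|\ge\beta+\xi/72-o(\xi).$$

Consequently,

$$e_p=q_p(1-t)\big(t-(1-u_p)\big)\ge\big(73/72-o(1)\big)\xi>e_j,$$

which contradicts the choice of $j$.

This completes the induction. Since the tree is finite, the path stops. In its last rectangle, $l_p\ge1/\log n$, all other lower bounds are zero, and all reserve variables are uncut. Moreover,

$$X_+\ge\beta\tau^{1/10},\qquad X_+-X_-=u_p-l_p\ge\beta/4,$$

where the second inequality holds because the last cut had error at least $\beta/4$.

If $u_p=1$, then $X_-<0$. Take $W_1=\tau^{1/10}$, for which $W_K^2\le\tau^{9/50}$. If $u_p<1$, then $0\le X_-<\beta\tau^{1/10}$ and $X_+\ge\beta/4$. Take $W_1=\tau^{1/40}$, for which $W_K^2\le\tau^{3/100}$. In both cases (L1)–(L3) hold with $k=1$ and $\rho=\beta_0$. ∎

**Lemma 4.3.** *Let $S$ be a rectangle of the tree with level $k\le K$. At least one of the following holds.*

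*(a) $S$ has at least $n^{3/4}$ descendants of level $k+1$ whose subtrees are disjoint.*

*(b) $S$ has $X_-<0$, and it has a descendant of level $k+1$ with $X_-\ge0$.*

*Proof.* Write $W=W_k$. We have $\tau^{1/5}\le W^2\le\tau^{3/100}$ and $\beta_0\tau^{1/100}\le\rho\le\beta$. Therefore

$$\beta+\tau^{1/3}=o(W^2/\log n),\qquad \beta W^2+\varepsilon=o(\rho). \tag{4.7}$$

Follow lower children from $S$ until $p$ is cut or one of the sets $G^\pm(W)$ has no uncut member. Until then, $l$, $\rho$ and $X_\pm$ stay fixed. Let $T$ be a rectangle on this path, with uncut variables $j_\pm\in G^\pm(W)$.

*A feasible point of $T$.* Solve

$$\sum_\pm t_\pm(1-\alpha_{j_\pm})=\rho+{\sum}'\alpha_jl_j,\qquad \sum_\pm t_\pm z_{j_\pm}=-{\sum}'z_jl_j .$$

The two columns have slopes of opposite signs and absolute value at least $W/2$. By (L3), the right side has slope at most $W/8$ in absolute value. Hence $t_\pm\ge0$ and $\rho\le t_++t_-\le2\rho$.

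Put $x^\circ_{j_\pm}=t_\pm$, put $x_j^\circ=l_j$ for the other $j\ne p$, and put $x_p^\circ=1-\sum'x_j^\circ$. Then (4.3) holds and

$$X_-\le\rho W^2\le X(x^\circ)\le5\rho W^2\le X_+ .$$

So $x^\circ\in P\cap T$.

*The rectangle $T$ is subdivided.* We have $f_p(x_p)\le c_p+1-x_p$, and $f_j(l_j)\le(1+\tau^{1/3})l_j$ for $j\ne p$ by (L2). Hence

$$L(T)\le c_p+\beta_0+5\rho W^2+(1+\tau^{1/3})(\beta_0-\rho)+6\tau^{1/3}\rho\le c_p+2\beta-\rho+O(\beta W^2).$$

By (4.4) and (4.7), $f^*-L(T)\ge3\rho/4>\varepsilon$. So $T$ is subdivided, and its cut has error at least $\rho/4$.

*A bound on the relaxed solution.* Put $\bar X=X(\bar x(T))$ and $\xi_j=\bar x_j-l_j$. By (4.3), $\sum'\xi_j=\rho+\bar X$. On feasible points,

$$g^T(x)=\text{const}+\kappa X(x)+{\sum}'\sigma_j(x_j-l_j),\qquad \kappa=-\sigma_p .$$

Since $1-u_p\le2\beta$, (4.1) gives $\kappa=l_p-O(\beta)\ge1/(2\log n)$. It also gives $\sigma_j\ge-l_j\ge-\beta$ for $j\ne p$. Comparing $\bar x$ with $x^\circ$, we find

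$$\kappa\bar X-\beta(\rho+\bar X)\le5\kappa\rho W^2+6\tau^{1/3}\rho .$$

By (4.7), this implies

$$\bar X\le6\rho W^2. \tag{4.8}$$

*A cut of $j\ne p$.* Here $\xi_j\ge e_j\ge\rho/4$. By (4.8), $\alpha_j\le24W^2<W_{k+1}^2$. Thus all variables in $G^\pm(W_i)$ with $i>k$ remain uncut.

*A cut of $p$.* Here $\rho/4\le e_p\le u_p-\bar x_p=\bar X-X_-$, so $X_-<0$ by (4.8). The lower child has the same $l$ and $\rho$, and its new value of $X_-$ is $\bar X\in[0,6\rho W^2]$. It has level $k+1$, and (b) holds.

*The first cut of a variable $j\in G^\pm(W)$.* We claim that the upper child has level $k+1$. Its remaining mass is $\rho'=\rho-\xi_j$. We first show that $\rho'\ge\rho/1200$, which is clear if $\xi_j\le\rho/2$. Otherwise, (4.3) and (L3) give

$$\Big|\sum_{i\ne j,p}z_i\xi_i\Big|\ge|z_j|\xi_j-\Big|{\sum}'z_il_i\Big|\ge\rho W/8 .$$

By the Cauchy–Schwarz inequality, $z_i^2\le3\alpha_i$ and (4.8),

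$$\frac{\rho^2W^2}{64}\le\Big(\sum_{i\ne j,p}\xi_i\Big)\cdot3\bar X\le(\rho'+\bar X)\cdot18\rho W^2 .$$

Hence $\rho'\ge\rho/1152-\bar X\ge\rho/1200$.

Let $l'$ be the lower corner of the upper child. Both $X_-$ and $\sum'\alpha_il_i'$ are at most $\bar X\le\rho'W_{k+1}^2$. Also

$$\Big|{\sum}'z_il_i'\Big|\le9\rho W/8\le\rho'W_{k+1}/8 .$$

This proves (L3) for $k+1$. Conditions (L1) and (L2) are preserved, so the claim holds.

If $p$ is not cut on the path, then every member of one of the sets $G^\pm(W)$ is cut. The upper children at their first cuts give (a). ∎

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following statements hold for (RP) when $n$ is large and $0<\varepsilon\le n^{-1/3}$.*

*(a) With probability at least $3/5$, ω-subdivision makes at least $n^{c\log n}$ subdivisions, for every selection order and every way of breaking ties.*

*(b) On every instance, Algorithm 1 with LDB makes at most $n^3(2n\log_2(6/\varepsilon))^7$ subdivisions.*

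*(c) If $1/\varepsilon$ is bounded by a polynomial in $n$, then on every instance Algorithm 1 with ω-subdivision makes at most $n^{O(\log n)}$ subdivisions. The median and the mean of this number are then both $n^{\Theta(\log n)}$.*

*Proof.* Start at the rectangle given by Lemma 4.2 and apply Lemma 4.3 for $k=1,\dots,K$. The value $X_-$ never decreases along a path, so alternative (b) of that lemma is used at most once on each path. The tree therefore has at least $n^{3(K-1)/4}$ leaves. Since $K=\Theta(\log n)$, this proves (a).

Problem (RP) is in standard form with $m=3$ and $1\le\Lambda\le2$, and an infeasible instance needs no subdivision. Theorem 3.2 gives (b). Theorem 3.4 and (a) give (c). ∎

## 5. Conclusion

For a fixed number of equations and best bound selection, the LDB tree is never more than a polynomial factor larger than the number of vertices of the feasible polytope. No rule that always cuts at the relaxed solution has this property. For ω-subdivision, the property fails on at least three fifths of the large instances of a simple random family. This proves an asymptotic form of the advantage of LDB reported in [12], and it gives a complexity reason for moving the branching point away from the relaxed solution.

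The lower bounds do not cover algorithms that use range reduction. The constant in Theorem 4.4(a) is small, so the theorem does not predict running times at the dimensions tested in [12]. We leave open whether the probability $3/5$ can be replaced by $1-o(1)$.

## References

[1] Borst S., Dadush D. and Mikulincer D., Integrality gaps for random integer programs via discrepancy, arXiv:2203.11863.

[2] Dey S.S., Dubey Y. and Molinaro M., Branch-and-bound solves random binary IPs in polytime, arXiv:2007.15192.

[3] Dey S.S., Dubey Y., Molinaro M. and Shah P., A theoretical and computational analysis of full strong-branching, arXiv:2110.10754.

[4] Dyer M.E. and Frieze A.M., Probabilistic analysis of the multidimensional knapsack problem, *Math. Oper. Res.*, **14** (1989), 162–176.

[5] Falk J.E. and Soland R.M., An algorithm for separable nonconvex programming problems, *Management Sci.*, **15** (1969), 550–569.

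[6] Horst R. and Tuy H., *Global Optimization: Deterministic Approaches*, 3rd edition, Springer, Berlin, 1996.

[7] Hübner T., Gupte A. and Rebennack S., Spatial branch-and-bound for nonconvex separable piecewise linear optimization, *INFORMS J. Comput.* (2025), doi:10.1287/ijoc.2024.0755.

[8] Phong T.Q., An L.T.H. and Tao P.D., Decomposition branch and bound method for globally solving linearly constrained indefinite quadratic minimization problems, *Oper. Res. Lett.*, **17** (1995), 215–220.

[9] Rote G., The convergence rate of the sandwich algorithm for approximating convex functions, *Computing*, **48** (1992), 337–361.

[10] Shectman J.P. and Sahinidis N.V., A finite algorithm for global minimization of separable concave programs, *J. Global Optim.*, **12** (1998), 1–36.

[11] Speakman E. and Lee J., On branching-point selection for trilinear monomials in spatial branch-and-bound: the hull relaxation, arXiv:1706.08438.

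[12] Xue H.-G., Xu C.-X. and Xu F.-M., A branch and bound algorithm for separable concave programming, *J. Comput. Math.*, **22**:6 (2004), 895–904.
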